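\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{booktabs}

\newcommand{\xmark}{\text{\sffamily x}}
\newcommand{\cmark}{\checkmark}
\newcommand{\calR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Strong Proportionality and Monotonicity in Participatory Budgeting with Cumulative Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skowron, Slinko, Szufa, and Talmon showed that, in participatory budgeting with cumulative votes, strong proportional representation (Strong-PR) can be achieved together with splitting monotonicity. They asked whether a proportional rule can satisfy all three of their monotonicity axioms (splitting, merging, and support monotonicity), and the last one in particular. We answer this question for deterministic rules, for each of their proportionality axioms and each subset of the three monotonicity axioms. We give a polynomial-time, inclusive maximal rule that satisfies Strong-PR, splitting monotonicity, and support monotonicity. The remaining axiom cannot be added: under Strong-PR, merging monotonicity is attainable alone, but is incompatible with each of the other two. For the weaker axiom PR, we give a polynomial-time rule that satisfies all three. Our rules use only the set of projects that each voter supports.
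\end{abstract}

\section{Introduction}

In participatory budgeting (PB), the residents of a city vote on which projects to fund from a common budget. With cumulative votes, every resident divides a virtual coin among the projects. Two things can reasonably be expected of a rule that aggregates such ballots. It should be proportional, so that like-minded voters control their share of the money. It should also be monotone: a voter who moves more of her coin to a winning project should not thereby make it lose, and a winning proposal should not disappear because it was divided into parts or combined with other winners.

Skowron, Slinko, Szufa, and Talmon~\cite{ssst} formalized both expectations. They defined three increasingly demanding proportionality axioms (Weak-PR, PR, and Strong-PR) and studied three monotonicity axioms (splitting, merging, and support monotonicity). Their main result is that the transfer-based rules MT and MTC satisfy Strong-PR~\cite[Theorem~6]{ssst}. Of the monotonicity axioms, MT satisfies only splitting monotonicity and MTC satisfies none. All six rules that they analyze fail support monotonicity. They left open whether some proportional rule satisfies the three axioms, especially support monotonicity, or whether there is an impossibility theorem.

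We show that the answer changes between PR and Strong-PR. We work in their model, in which a rule returns a single bundle and the parts of a split project may have different supporters.
\begin{enumerate}
\item We strengthen their main result. A new polynomial-time rule, \emph{Nested Surplus}, satisfies Strong-PR, splitting monotonicity, and support monotonicity. It is also discount monotone and inclusive maximal, that is, no rejected project fits into the unspent budget.
\item No rule satisfies Strong-PR together with merging and support monotonicity, and no rule satisfies Strong-PR together with merging and splitting monotonicity. The proofs use four and three voters, respectively. Strong-PR with merging monotonicity alone is attainable.
\item A second polynomial-time rule, \emph{Maximum Surplus}, satisfies PR and all three monotonicity axioms.
\end{enumerate}

Informally, our two main rules work as follows. A voter offers her entire share of the budget, on the condition that every project she supports is funded. Maximum Surplus picks the bundle for which the accepted offers exceed the cost by the most. Nested Surplus solves this problem for the cheapest project, for the two cheapest projects, and so on. It funds everything that is picked at least once, and spends the rest of the money on the cheapest remaining projects.

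\section{Related Work}

The closest work is that of Skowron et al.~\cite{ssst}. Splitting, merging, and discount monotonicity were introduced for approval ballots by Talmon and Faliszewski~\cite{tf}; there, all parts of a split project have the same approvers. Also for approval ballots, Flanigan et al.~\cite{fmns} test common rules against variants of discount and splitting monotonicity, and Faliszewski et al.~\cite{fjlpp} ask when losing projects can win by merging. S\'anchez-Fern\'andez and Fisteus~\cite{sf} study support monotonicity in committee elections. Their axioms add approvals, whereas a voter with a cumulative ballot must take from other projects whatever she adds. Rey et al.~\cite{survey} survey the area.

Proportionality in PB was studied by Aziz et al.~\cite{alt}, and much progress has been made since the work of Skowron et al. The Method of Equal Shares satisfies extended justified representation up to one project for additive utilities~\cite{pps}. Neoh and Teh~\cite{nt} achieve full justified representation up to one project in polynomial time, and Skowron~\cite{core} treats a relaxation of the core. These guarantees take intensities into account and apply to less cohesive groups, and we do not claim them for our rules. They do not, however, settle the question about monotonicity; see Example~\ref{ex:mes} for Equal Shares. We know of no earlier rule shown to satisfy both Strong-PR and support monotonicity.

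We use several known ideas. Maximizing our surplus function is an instance of the selection problem of Rhys~\cite{rhys} and Balinski~\cite{balinski}, who solved it by network flows. Our reasoning about its largest maximizer is standard for supermodular functions~\cite{topkis}. Comparing the scores of bundles with and without a given project is the usual proof of monotonicity for scoring rules~\cite{efss}. Finally, the proportionality of our third rule, Expensive First, follows from the familiar argument for rules in which supporters pay for projects~\cite{ps,bflmp}.

\section{Formal Model}

We follow~\cite{ssst}. A \emph{budgeting scenario} $E=(P,V,c,L)$ consists of a finite set $P$ of projects, voters $V=[n]=\{1,\dots,n\}$ with their ballots, a positive integer cost $c(p)$ for every project, and a positive integer budget limit $L$. The ballot of voter $i$ is a function $v_i\colon P\to[0,1]$ whose values sum to one. Costs and ballots extend additively to sets. A \emph{rule} $\calR$ assigns to every scenario one bundle $\calR(E)\subseteq P$ of cost at most $L$; its members are \emph{funded}. The rule is \emph{inclusive maximal} if $c(\calR(E))+c(p)>L$ for every $E$ and every unfunded $p$.

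Voter $i$ \emph{supports} the projects in $A_i=\{p: v_i(p)>0\}$. For $D\subseteq P$, let $N(D)$ be the set of voters who support some project in $D$. A project may have no supporters. We write $b=L/n$ for a voter's share of the budget. Projects have names from an infinite linearly ordered set, and our rules break ties between equal costs by name.

\section{Surplus Rules}

We first describe the optimization problem behind our rules, and then the rules themselves.

\subsection{The Surplus of a Bundle}

For $T\subseteq Q\subseteq P$, let
\[
V_Q(T)=\{i\in V: A_i\cap Q\subseteq T\}
\qquad\text{and}\qquad
g_Q(T)=b\,|V_Q(T)|-c(T).
\]
We call $g_Q(T)$ the \emph{surplus} of $T$ in $Q$. Since $V_Q(T\cap U)=V_Q(T)\cap V_Q(U)$ and $V_Q(T\cup U)\supseteq V_Q(T)\cup V_Q(U)$, we have
\begin{equation}\label{eq:super}
g_Q(T\cup U)+g_Q(T\cap U)\ge g_Q(T)+g_Q(U).
\end{equation}
So a union of maximizers of $g_Q$ is a maximizer. Let $M(Q)$ be the union of all of them.

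A set $T\subseteq Q$ is \emph{self-financing in $Q$} if none of its subsets has a larger surplus. For $D\subseteq T$ we have $V_Q(T\setminus D)=V_Q(T)\setminus N(D)$, so this is equivalent to
\begin{equation}\label{eq:self}
c(D)\le b\,|V_Q(T)\cap N(D)|\qquad\text{for all }D\subseteq T.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $Q\subseteq P$.
\begin{enumerate}
\item[(a)] $M(Q)$ is self-financing in $Q$ and contains every set that is self-financing in $Q$.
\item[(b)] If $U\subseteq Q$, then $M(Q)\cap U\subseteq M(U)$.
\item[(c)] If all members of a nonempty group $S\subseteq V$ support $p\in Q$, and $c(Q\cap\bigcup_{i\in S}A_i)\le b|S|$, then $p\in M(Q)$.
\item[(d)] $M(Q)$ can be computed in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M=M(Q)$.

\textbf{(a)}: A maximizer is self-financing. If $T$ is self-financing, then \eqref{eq:super} gives $g_Q(M\cup T)\ge g_Q(M)+g_Q(T)-g_Q(M\cap T)\ge g_Q(M)$. Hence $T\subseteq M$.

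\textbf{(b)}: We have $V_Q(M)\subseteq V_U(M\cap U)$. By \eqref{eq:self}, the set $M\cap U$ is self-financing in $U$, and (a) applies.

\textbf{(c)}: Suppose that $p\notin M$, and let $T=Q\cap\bigcup_{i\in S}A_i$. No member of $S$ is in $V_Q(M)$, and all of them are in $V_Q(M\cup T)$. So $g_Q(M\cup T)\ge g_Q(M)+b|S|-c(T)\ge g_Q(M)$. This gives $p\in T\subseteq M$, a contradiction.

\textbf{(d)}: We use the network of~\cite{rhys,balinski}. It has an arc of capacity $b$ from the source to each voter, an arc of infinite capacity from voter $i$ to each project in $A_i\cap Q$, and an arc of capacity $c(p)$ from each $p\in Q$ to the sink. Among the cuts whose source side contains exactly the projects in $T$, the smallest capacity is $b(n-|V_Q(T)|)+c(T)=L-g_Q(T)$. Thus $M$ is the set of projects in the largest source side of a minimum cut, which one maximum-flow computation finds.
\end{proof}

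\subsection{Three Rules}

Let $\prec$ order the projects from the cheapest to the most expensive. A \emph{prefix} is an initial segment of this order, and $Q_p=\{q:q\preceq p\}$ is the prefix that ends with $p$. Define
\begin{equation}\label{eq:K}
K=\bigcup_{p\in P}M(Q_p)=\{p\in P: p\in M(Q_p)\}.
\end{equation}
The two sets are equal by Lemma~\ref{lem:basic}(b): if $q\in M(Q_p)$, then $Q_q\subseteq Q_p$, and so $q\in M(Q_q)$.

We study two surplus rules, and one simple sequential rule that completes the classification.

\begin{description}
\item[Maximum Surplus (MS).] Return $M(P)$.

\item[Nested Surplus (NS).] Return $K\cup Q$, where $Q$ is the longest prefix, possibly empty, with $c(K\cup Q)\le L$.

\item[Expensive First (EF).] Give every voter $b$ units of money and examine the projects from the most expensive to the cheapest. Fund a project if its supporters still hold at least its cost. In that case they pay, in the order of their indices, until the cost is covered.
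\end{description}

\begin{example}
We use the scenario of~\cite[Example~1]{ssst}. There are twenty projects of cost $1$, and $L=10$. Sixty voters support ten of the projects, and forty voters support the other ten. The two groups have shares $6$ and $4$, so MS funds nothing. For a prefix $Q$, the set $M(Q)$ contains all of the first group's projects in $Q$ if there are at most six of them, and none otherwise. The same holds for the second group with four in place of six. So NS funds six projects of the first group and four of the second. \qed
\end{example}

\begin{proposition}\label{prop:feasible}
MS, NS, and EF are well defined, respect the budget limit, and run in polynomial time. NS is inclusive maximal.
\end{proposition}

\begin{proof}
The claims for EF are immediate, and the running times of MS and NS follow from Lemma~\ref{lem:basic}(d).

\textbf{MS}: We have $g_P(M(P))\ge g_P(\emptyset)=0$, so $c(M(P))\le bn=L$.

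\textbf{NS}: We show that $c(D)\le b|N(D)|$ for all $D\subseteq K$, which gives $c(K)\le L$. Suppose that $D$ is an inclusion-minimal counterexample, and let $p$ be its last project. By \eqref{eq:K} and Lemma~\ref{lem:basic}(b), $p\in M(Q_p)\cap D\subseteq M(D)$. On the other hand, for $T\subseteq D$,
\[
g_D(T)=L-c(D)+\bigl[c(D\setminus T)-b\,|N(D\setminus T)|\bigr].
\]
By minimality, the bracket is positive exactly when $T=\emptyset$. Hence $M(D)=\emptyset$, a contradiction.

If some project is unfunded, consider the first project after the chosen prefix $Q$. By the maximality of $Q$, it is unfunded and does not fit into the unspent budget. All other unfunded projects cost at least as much.
\end{proof}

\section{Axiomatic Properties}

Table~\ref{tab:axioms} compares our rules with the two rules of Skowron et al.\ that satisfy Strong-PR. We first prove the positive entries for our rules. Their negative entries follow from the impossibility theorems of Section~\ref{sec:impossible}.

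\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
 & MT & MTC & MS & NS & EF\\
\midrule
Splitting monotonicity & \cmark & \xmark & \cmark & \cmark & \xmark\\
Merging monotonicity   & \xmark & \xmark & \cmark & \xmark & \cmark\\
Support monotonicity   & \xmark & \xmark & \cmark & \cmark & \xmark\\
\midrule
PR        & \cmark & \cmark & \cmark & \cmark & \cmark\\
Strong-PR & \cmark & \cmark & \xmark & \cmark & \cmark\\
\bottomrule
\end{tabular}
\caption{Axioms satisfied by each rule. The first two columns are from~\cite{ssst}.}
\label{tab:axioms}
\end{table}

\subsection{Monotonicity Axioms}

The first three axioms below are those of~\cite{ssst}, and the fourth is from~\cite{tf}. As in~\cite{ssst}, there is no restriction on the names of new projects. We require at least two parts in a split or a merge, since with one part the operation would only rename a project. Whatever an operation does not mention stays unchanged.

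\begin{definition}[Splitting monotonicity]
To \emph{split} $p$ is to replace it by a set $P'$ of at least two new projects of total cost $c(p)$, among which each voter $i$ divides the value $v_i(p)$ in any way. A rule is \emph{splitting monotone} if, whenever a funded project is split, some member of $P'$ is funded.
\end{definition}

\begin{definition}[Merging monotonicity]
To \emph{merge} a set $D$ of at least two projects is to replace it by one new project of cost $c(D)$, to which each voter $i$ gives the value $v_i(D)$. A rule is \emph{merging monotone} if, whenever funded projects are merged, the new project is funded.
\end{definition}

\begin{definition}[Support monotonicity]
A voter \emph{shifts support to $p$} if she increases her value for $p$ and increases none of her other values. A rule is \emph{support monotone} if a funded project stays funded whenever one voter shifts support to it.
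\end{definition}

\begin{definition}[Discount monotonicity]
A rule is \emph{discount monotone} if a funded project stays funded whenever its cost is lowered.
\end{definition}

Support monotonicity is demanding because a shift to $p$ can change the competition between other projects. The next example adapts a counterexample from~\cite[Theorem~3]{ssst}.

\begin{example}\label{ex:mes}
With one voter, and with her ballot taken as her utility function, Equal Shares~\cite{pps} is greedy by value per cost. Let $L=10$, and let $p,q,r$ have costs $4,4,8$ and values $0.11,0.30,0.59$. The rule funds $q$ and $p$. If the voter moves $0.02$ from $q$ to $p$, then it funds $r$, and $p$ no longer fits. \qed
\end{example}

We treat three of the axioms together. Say that $E'$ \emph{favors} $p$ if it arises from $E$ by splitting $p$, by a shift of support to $p$, or by lowering the cost of $p$. In the last two cases put $P'=\{p\}$. For $Q\subseteq P$ with $p\in Q$, write $Q^+=(Q\setminus\{p\})\cup P'$. The symbols $V'_Q$, $g'_Q$, $M'$, and $K'$ refer to $E'$.

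\begin{lemma}\label{lem:favor}
Suppose that $E'$ favors $p$, and let $p\in Q\subseteq P$. If $M'(Q^+)\cap P'=\emptyset$, then $M'(Q^+)\subseteq M(Q)$ and $p\notin M(Q)$.
\end{lemma}

\begin{proof}
Let $T=M'(Q^+)$ and $M=M(Q)$. A voter in $V'_{Q^+}(T)$ supports no member of $P'$ in $E'$. In each of the three cases, such a voter supports the same projects in $E$ and $E'$, and $p$ is not among them. So she belongs to $V_Q(T)$. The costs of the projects in $T$ are unchanged. Therefore $g_Q(T)\ge g'_{Q^+}(T)$ and, by \eqref{eq:self}, $T$ is self-financing in $Q$ in the scenario $E$. Lemma~\ref{lem:basic}(a) gives $T\subseteq M$.

Suppose that $p\in M$. No voter starts to support a project outside $P'$, so $V_Q(M)\subseteq V'_{Q^+}(M^+)$. Also, the cost of $M^+$ in $E'$ is at most $c(M)$. Hence
\[
g'_{Q^+}(M^+)\ge g_Q(M)\ge g_Q(T)\ge g'_{Q^+}(T).
\]
So $M^+$ is a maximizer in $E'$, and $P'\subseteq M^+\subseteq T$, a contradiction.
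\end{proof}

\begin{theorem}\label{thm:mono}
MS and NS satisfy splitting, support, and discount monotonicity.
\end{theorem}

\begin{proof}
Let $p$ be funded in $E$, and let $E'$ favor $p$. We show that a member of $P'$ is funded in $E'$.

\textbf{MS}: Apply Lemma~\ref{lem:favor} with $Q=P$.

\textbf{NS}: We may assume that $K'\cap P'=\emptyset$. Throughout, $\prec$ is the order of $E$. The projects other than $p$ keep their relative order in $E'$. Moreover, either the whole order is unchanged, or every member of $P'$ is strictly cheaper than $p$ was. So in $E'$ the members of $P'$ come before every $r\succ p$. It follows that $Q_r^+$ is a prefix in $E'$ for every $r\succeq p$, and that this prefix ends with $r$ when $r\succ p$.

For $r\succeq p$, the set $M'(Q_r^+)$ is thus contained in $K'$, and so it is disjoint from $P'$. By Lemma~\ref{lem:favor},
\[
p\notin M(Q_r)\qquad\text{and}\qquad M'(Q_r^+)\subseteq M(Q_r)\subseteq K.
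\]
For $r=p$, the first statement and \eqref{eq:K} give $p\notin K$. So $p$ was funded as a member of the chosen prefix, and $c(K\cup Q_p)\le L$. For $r\succ p$, the second statement and \eqref{eq:K} show that $r\in K'$ implies $r\in K$. Consequently,
\[
K'\cup Q_p^+\subseteq (K\cup Q_p)^+ ,
\]
and the right-hand side costs at most $L$ in $E'$. The prefix that NS chooses in $E'$ therefore contains $Q_p^+$, and hence $P'$.
\end{proof}

\begin{theorem}\label{thm:merge}
MS and EF satisfy merging monotonicity.
\end{theorem}

\begin{proof}
Let a set $D$ of funded projects be merged into $x$. The supporters of $x$ are the voters in $N(D)$.

\textbf{MS}: The bundles of the new scenario correspond to the old bundles that contain all of $D$ or none of it, and corresponding bundles have equal surplus. The old maximizer $M(P)$ contains $D$. So it corresponds to a new maximizer that contains $x$, and MS funds $x$.

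\textbf{EF}: Project $x$ is strictly more expensive than each member of $D$. So the projects examined before $x$ form an initial part of the old run, and this part contains no member of $D$. After it, the voters hold the same amounts in both runs. In the old run, the voters in $N(D)$ go on to pay for all of $D$. They therefore hold at least $c(D)$, and $x$ is funded.
\end{proof}

\subsection{Proportional Representation}

The proportionality axioms of~\cite{ssst} concern groups whose members support the same projects, possibly with different values.

\begin{definition}[PR and Strong-PR]
Consider a scenario $E$, a number $\ell\in[L]$, a set $A\subseteq P$, and a group $S\subseteq V$ with $b|S|\ge\ell$ and $A_i=A$ for all $i\in S$. A rule $\calR$ satisfies \emph{PR} if, for all such choices, $c(A)\le\ell$ implies $A\subseteq\calR(E)$. It satisfies \emph{Strong-PR} if, for all such choices,
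\[
c(p)+c(A\cap\calR(E))>\ell\qquad\text{for every }p\in A\setminus\calR(E).
\]
\end{definition}

Strong-PR implies PR. In turn, PR implies Weak-PR, which asks only that a group with share at least $\ell$ have some way of voting that gets a given set of cost at most $\ell$ funded~\cite[Proposition~1]{ssst}.

\begin{theorem}\label{thm:pr}
NS and EF satisfy Strong-PR, and MS satisfies PR.
\end{theorem}

\begin{proof}
Fix $\ell$, $A$, and $S$ as in the definition, and let $W$ be the funded bundle.

\textbf{NS}: Suppose that $A\setminus W$ is nonempty, and let $q$ be its first project. Then $q\notin M(Q_q)$, so Lemma~\ref{lem:basic}(c) gives $c(A\cap Q_q)>b|S|\ge\ell$. All projects of $A\cap Q_q$ other than $q$ are funded. So for every $p\in A\setminus W$,
\[
c(p)+c(A\cap W)\ge c(q)+c(A\cap W)\ge c(A\cap Q_q)>\ell.
\]

\textbf{EF}: Let $p\in A\setminus W$. When $p$ was examined, the members of $S$ together held less than $c(p)$ and had spent at most $c(A\cap W)$. Hence $\ell\le b|S|<c(p)+c(A\cap W)$.

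\textbf{MS}: If $c(A)\le\ell$, then Lemma~\ref{lem:basic}(c) with $Q=P$ applies to every $p\in A$.
\end{proof}

\subsection{Impossibility Results}\label{sec:impossible}

We now show that, under Strong-PR, merging monotonicity excludes both support monotonicity and splitting monotonicity. We need only one consequence of Strong-PR, which concerns single voters.

\begin{lemma}\label{lem:share}
Let $\calR$ satisfy Strong-PR, and let $E$ be a scenario in which $b$ is an integer. If voter $i$ supports at least $b$ projects of cost $1$, then $c(A_i\cap\calR(E))\ge b$.
\end{lemma}

\begin{proof}
This is clear if all these projects are funded. Otherwise, Strong-PR with $S=\{i\}$ and $\ell=b$ gives $1+c(A_i\cap\calR(E))>b$, and costs are integers.
\end{proof}

In both proofs, each voter's coin is cut once and for all into finitely many \emph{tokens}. Their values are arbitrary positive numbers that sum to one. We describe a ballot by saying on which project each token lies.

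\begin{theorem}\label{thm:imp-support}
No rule satisfies Strong-PR, merging monotonicity, and support monotonicity, even on scenarios with four voters and $L=8$.
\end{theorem}

\begin{proof}
Suppose that $\calR$ does. Here $b=2$. We use six \emph{large} projects $x_1,x_2,x_3,y_1,y_2,y_3$ of cost $6$. At most one of them can be funded in any scenario. We also use twelve \emph{units} of cost $1$. Each of the voters $1,2,3$ owns two \emph{$x$-units}, and each of the voters $2,3,4$ owns two \emph{$y$-units}.

\textbf{The scenarios}: Every voter has nine bags of four tokens, indexed by $(j,k)\in[3]\times[3]$. When a bag is placed on ``units'', each unit that the voter owns receives the same number of its tokens, in a way fixed in advance for that bag.

For $s,t\in[3]$, scenario $E_{st}$ contains all twelve units and all large projects except $x_s$ and $y_t$. Scenario $X_t$ contains the six $y$-units and all large projects except $y_t$. Bag $(j,k)$ is placed as follows.
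\begin{center}
\begin{tabular}{ccccccc}
\toprule
 & \multicolumn{4}{c}{$E_{st}$} & \multicolumn{2}{c}{$X_t$}\\
\cmidrule(lr){2-5}\cmidrule(lr){6-7}
 & $j\ne s$ & $j\ne s$ & $j=s$ & $j=s$ & & \\
voter & $k\ne t$ & $k=t$ & $k\ne t$ & $k=t$ & $k\ne t$ & $k=t$\\
\midrule
1 & $x_j$ & $x_j$ & units & units & $x_j$ & $x_j$\\
2 & $x_j$ & $x_j$ & $y_k$ & units & $x_j$ & $x_j$\\
3 & $y_k$ & $x_j$ & $y_k$ & units & $y_k$ & $x_j$\\
4 & $y_k$ & units & $y_k$ & units & $y_k$ & units\\
\bottomrule
\end{tabular}
\end{center}
The description of $E_{st}$ is symmetric under exchanging $x$ with $y$, $j$ with $k$, $s$ with $t$, and voter $i$ with voter $5-i$. Let $Y_s$ be the scenario whose description is obtained from that of $X_t$ by this exchange.

At most three pairs $(s,t)$ have $x_s\in\calR(X_t)$, and at most three have $y_t\in\calR(Y_s)$. Fix one of the nine pairs for which neither holds. In $E_{st}$ at most one large project is funded, so by symmetry we may assume that no $x_j$ is. We will derive $x_s\in\calR(X_t)$, a contradiction.

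\textbf{Voter 2 shifts}: By Lemma~\ref{lem:share}, both units of voter~1 are funded in $E_{st}$. Let $u$ be one of them. Voter~2 moves to $u$ all her tokens that lie on the projects $y_k$ and on $y$-units. By support monotonicity, $u$ stays funded.

From now until the final merge, voters 1 and 4 keep their ballots, and voter~2 supports only her two $x$-units, the projects $x_j$, and possibly $u$. In every such scenario:
\begin{quote}
$(*)$\quad If a unit not owned by voter~4 is funded, then no large project is funded.
\end{quote}
Indeed, if some $x_j$ is funded, then Lemma~\ref{lem:share} forces both units of voter~4, which leaves no money for another unit. If some $y_k$ is funded, then the lemma forces both units of voter~1, and the budget is exhausted. The funded projects that voter~2 supports then cost at most $1$, contrary to the lemma.

By $(*)$ and Lemma~\ref{lem:share}, at least two of the three units that voter~2 supports are funded. So one of her own $x$-units is funded. She moves her tokens from $u$ to this unit, which stays funded. By $(*)$, no large project is funded.

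\textbf{Voter 3 shifts}: By Lemma~\ref{lem:share}, at least two of the four units of voter~3 are funded. Suppose that neither of her $x$-units is. Then both of her $y$-units are funded, and she moves her token from one of them to the other. The latter stays funded, so $(*)$ applies again. She now supports three units, at least two of which are funded.

In either case we reach a scenario in which one of her $x$-units is funded. She moves to it all her tokens that lie on $y$-units. It stays funded, and by $(*)$ no large project is funded.

\textbf{The merge}: Each of the voters $1,2,3$ now supports her own two $x$-units and no other unit. By Lemma~\ref{lem:share}, all six $x$-units are funded. Together they carry the bags $(s,1),(s,2),(s,3)$ of voters 1 and 2, and the bag $(s,t)$ of voter~3. Merging them into a project $x_s$ gives exactly the scenario $X_t$. By merging monotonicity, $x_s\in\calR(X_t)$.
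\end{proof}

\begin{theorem}\label{thm:imp-split}
No rule satisfies Strong-PR, merging monotonicity, and splitting monotonicity, even on scenarios with three voters and $L=12$.
\end{theorem}

\begin{proof}
Suppose that $\calR$ does. Here $b=4$. A \emph{large} project costs $12$, a \emph{medium} project costs $6$, and a \emph{unit} costs $1$. Every medium project and every unit is supported by exactly one voter, its \emph{owner}. Call a scenario \emph{open} if it has only these kinds of projects, every voter owns at least four units, and no large project is funded.

In an open scenario, Lemma~\ref{lem:share} shows that the funded projects of each owner cost at least $4$. Since $L=12$, they cost exactly $4$. Thus the funded bundle consists of exactly four units of each voter.

To \emph{recut} two or more funded units is to merge them and then split the result. By the two monotonicity axioms, one of the new parts is funded, so no large project is. Hence a recut into units and medium projects keeps a scenario open, provided that every voter retains at least four units.

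\textbf{The scenarios}: Every voter has five bags, numbered $1$ to $5$, of $4\cdot2^{300}$ tokens each. The large number only ensures that tokens can be divided often enough. Project $x_j$ is large and carries bag $j$ of every voter.

For $I\subseteq[4]$ with $|I|\in\{1,2\}$, scenario $E_I$ contains $x_j$ for each $j\in I$. For each $j\in[5]\setminus I$ and each voter, it also contains four units that hold $2^{300}$ tokens each from her bag $j$. These units and their tokens are the same in all scenarios $E_I$ in which they occur.

For $J\subseteq[4]$ with $|J|\in\{2,3\}$, fix a scenario $F_J$ that consists of the projects $x_j$, $j\in J$, and of $2(5-|J|)$ medium projects carrying all remaining tokens. This is possible because there are more medium projects than voters.

\textbf{From $E_I$ to $F_J$}: We claim that
\begin{equation}\label{eq:pump}
\text{if $E_I$ is open and $k\in[4]\setminus I$, then $x_k\in\calR(F_{I\cup\{k\}})$.}
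\end{equation}
Starting from $E_I$, we create the medium projects of $F_{I\cup\{k\}}$ one at a time, keeping the scenario open. Each step reduces the number of units by six. There are $12(5-|I|)\le48$ units at the start, and there are $2(4-|I|)\le6$ steps. So there are at least $18$ units before each step and exactly $12$ after the last.

A \emph{transfer} from a voter with at least five units to another voter is the following recut. Take two funded units of the first voter and one of the second. Replace them by one unit with the first voter's tokens and two units that share the second voter's tokens, as equally in number as possible. We check below that there are always enough tokens for this.

Let $z$ be the next medium project, and let $i$ be its owner. Choose target numbers of units, with the same total as now, such that $i$ has four and each other voter has at least seven. Make transfers from voters above their targets to voters below them until the targets are met. This takes at most $48$ transfers.

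All four units of $i$ are now funded. They hold all tokens intended for $z$, as well as her whole bag $k$. Recut the twelve funded units into:
\begin{itemize}
\item the project $z$, with its intended tokens;
\item four units of $i$, which share the other tokens from her four units as equally in number as possible;
\item one unit for each other voter, with the tokens from her four funded units.
\end{itemize}
The total cost is $6+4+1+1=12$, and every voter retains at least four units. This completes the step.

Initially every unit holds $2^{300}$ tokens. When $z$ is created, each new unit of $i$ receives at least $2^{300}$ tokens, because her bag $k$ is among the tokens shared. The units of the other voters are only combined. By induction, after $h$ transfers in total, every unit holds at least $2^{300-h}$ tokens. Since $h\le6\cdot48<300$, all transfers are possible.

After the last step, each voter owns four units. They are all funded and hold exactly her bag $k$. Merging the twelve units into $x_k$ gives $F_{I\cup\{k\}}$, and \eqref{eq:pump} follows from merging monotonicity.

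\textbf{The contradiction}: Suppose that $E_{\{j\}}$ and $E_{\{k\}}$ are both open, with $j\ne k$. By \eqref{eq:pump}, both $x_j$ and $x_k$ are funded in $F_{\{j,k\}}$, which exceeds the budget. So at least three of the four scenarios $E_{\{j\}}$ are not open, say those with $j=1,2,3$.

If $x_2$ were funded in $E_{\{1,2\}}$, then splitting it into twelve units would give $E_{\{1\}}$ with a funded unit, and $E_{\{1\}}$ would be open. Likewise $x_1$ is not funded in $E_{\{1,2\}}$. Hence $E_{\{1,2\}}$ is open, and by the same argument so is $E_{\{1,3\}}$. By \eqref{eq:pump}, both $x_3$ and $x_2$ are funded in $F_{\{1,2,3\}}$, which again exceeds the budget.
\end{proof}

\begin{remark}
Neither impossibility is caused by ties in the ballots. Give each voter's tokens values proportional to distinct powers of two. Then, in every scenario of the two proofs, no voter gives the same total value to two different sets of projects that she supports. So both theorems hold even if the axioms are imposed only on scenarios with this property.
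\end{remark}

Proposition~\ref{prop:feasible} and Theorems~\ref{thm:mono}--\ref{thm:imp-split} together answer the question of Skowron et al.

\begin{corollary}
Let $\mathcal{A}$ be a subset of the three axioms of splitting, merging, and support monotonicity.
\begin{enumerate}
\item Some rule satisfies Strong-PR and all axioms in $\mathcal{A}$ if and only if merging monotonicity is absent from $\mathcal{A}$ or is its only member.
\item For every $\mathcal{A}$, some rule satisfies PR, and hence Weak-PR, and all axioms in $\mathcal{A}$.
\end{enumerate}
Whenever such a rule exists, there is one that runs in polynomial time.
\end{corollary}

\section{Conclusion}

We determined which combinations of the six axioms of Skowron et al.\ a deterministic rule can satisfy. There are exactly three maximal ones:
\begin{itemize}
\item Strong-PR with splitting and support monotonicity, attained by NS;
\item Strong-PR with merging monotonicity, attained by EF;
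\item PR with all three monotonicity axioms, attained by MS.
\end{itemize}
In particular, NS satisfies each of these axioms that MT or MTC satisfies, and it is also support monotone. We close with two questions.

\paragraph{Intensities}
Our rules are monotone under arbitrary shifts of support, but they look only at which values are positive. NS also gives priority to cheap projects. We have not evaluated the rules on data and make no claim about voter satisfaction. How much satisfaction can a support monotone rule with Strong-PR provide?

\paragraph{Less cohesive groups}
Our impossibility theorems extend to every proportionality axiom that implies the conclusion of Lemma~\ref{lem:share}. On the positive side, Lemma~\ref{lem:basic}(c) gives some protection to groups whose members support different sets of projects. We do not know whether support monotonicity is compatible with proportional or extended justified representation.

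\end{document}
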